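# A Tight $d\log d$ Bound for Cutting-Plane Compression Schemes with Deterministic Deep Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutting-plane algorithm that searches for a linear classifier compresses its training set into the examples used as cuts. We study how small this set can be when the cuts are chosen as favorably as possible. Take any deterministic query rule in $\mathbb R^d$ that guarantees that each cut removes at least a fraction $d^{-1/10}$ of the volume, such as the center-of-gravity rule. For large $d$, we construct $\Omega(d\log d)$ examples with margin at least $d^{-2}$ that all become cuts, however the cuts are picked. The bound is tight: for a suitable rule that guarantees a fraction $1/3$, $O(d\log d)$ well-chosen cuts suffice at every positive margin. If cuts may be discarded, exact centers of gravity need to keep at most $3d$ examples, and $2d-2$ can be necessary.

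## I. Introduction

We establish the limits of a compression method proposed by Louche and Ralaivola [1]. They observed that a deterministic cutting-plane algorithm is a sample compression scheme [2] whose compression set consists of its cuts. They considered two ways to keep this set small. One is to query exact or approximate centers of gravity, so that every cut removes much volume. The other is to select the cuts well; in their experiments, taking the largest error uses the fewest cuts. We ask how much the two can achieve together.

The setting is homogeneous linear classification in dimension $d\ge2$. After multiplying each example by its label, a training set is a finite set $D$ of nonzero vectors of $\mathbb R^d$. We always assume that its margin
$$\gamma\doteq\max_{\|w\|=1}\ \min_{x\in D}\ \langle x,w\rangle/\|x\|$$
is positive. With $\mathcal B$ the unit ball and $S\subseteq D$, let
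$$\mathcal K(S)\doteq\{w:\langle x,w\rangle\ge0\ \ \forall x\in S\},\quad \mathcal C(S)\doteq\mathcal K(S)\cap\mathcal B,\quad V(S)\doteq\mathrm{Vol}(\mathcal C(S)).$$
The task is to find a nonzero point of the version space $\mathcal W\doteq\mathcal C(D)$. For nonempty $S$, we call the center of gravity $\mathbf{cg}(\mathcal C(S))$ the *Bayes point* of $S$ [3].

At most $d$ support vectors determine a solution, so one might hope that $O(d)$ well-chosen cuts suffice. We prove that this fails for every deterministic rule that guarantees a constant volume reduction at each query. The best worst-case size for such rules is $\Theta(d\log d)$, even if whoever picks the cuts knows the data and the rule. The logarithm disappears if the volume guarantee is abandoned, or if cuts may be discarded.

### A. Related Works

The center-of-gravity method is due to Levin [4] and Newman [5] and rests on Grünbaum's inequality [6]. Approximate centers are analyzed in [7] and [1]. Classical lower bounds for localization [8], [9] and for learning halfspaces from counterexamples [10] let an adversary choose the cuts. In a compression scheme that choice belongs to the designer, so these bounds do not apply. Indeed, Theorem 2 shows that their dependence on the accuracy or margin can then be removed.

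The closest lower bound we know that allows a free choice of examples is due to Hanneke, Moran, Shlimovich and Yehudayoff [11]. They show that continuous proper learners of affine halfspaces need $d+1$ selected examples, which the SVM attains. We know of no earlier superlinear bound for center-of-gravity queries that holds for every choice of cuts.

Our upper bounds are related to the quantitative Helly theorem of Bárány, Katchalski and Pach [12]. As sharpened by Naszódi [13], it says that $2d$ constraints capture the volume within a factor $d^{O(d)}$. It does not place their center of gravity in $\mathcal W$. The idea of discarding cuts that contribute little to a potential comes from Vaidya's volumetric method [14]; we apply it to the volume itself.

### B. Outline

Section II defines the algorithms under study. Section III contains the lower bound, the matching upper bound and the results on Bayes points of subsamples. The construction for the lower bound is carried out in the Appendix.

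## II. Background

### A. Localization with a Cooperative Oracle

We say that $w$ *misclassifies* $x$ if $\langle x,w\rangle<0$.

> **Algorithm 1** (localization in the version space). For $t=0,1,\dots$:
> 1. Let $\mathcal C^t\doteq\mathcal C(\{x_1,\dots,x_t\})$ and $w^t\doteq\mathrm{Query}(x_1,\dots,x_t)\in\mathcal C^t\setminus\{0\}$.
> 2. If $w^t\in\mathcal W$, return $w^t$.
> 3. Otherwise, Pick selects as the next cut an example $x_{t+1}\in D$ misclassified by $w^t$.

This is Algorithm 2 of [1], with the useless query $0$ excluded and with more freedom for both subroutines. Query is deterministic and sees only the cuts, but it may use their order. Pick is arbitrary and may depend on all of $D$ and on Query. The list of cuts determines the output, and its length is the compression size. We count examples only and make no claim about running time.

### B. Deep Query Points

**Definition 1 (Depth).** A point $w\in\mathcal C^t$ is *$\alpha$-deep* if every halfspace $\{z:\langle x,z\rangle\le0\}$ that contains $w$ contains at least a fraction $\alpha$ of the volume of $\mathcal C^t$. A query rule is $\alpha$-deep if all its queries, in all runs, are $\alpha$-deep.

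Grünbaum's inequality [6] states that a halfspace containing the center of gravity of a convex body contains at least a fraction $1/e$ of its volume. Also, every point of $\mathcal C^0=\mathcal B$ is $1/2$-deep. The rule $w^t=\mathbf{cg}(\mathcal C^t)$, started at any $w^0\ne0$, is therefore $1/e$-deep. Depth is also the property that Theorem 2 of [1] is designed to certify for approximate centers.

If the unit vector $w^*$ attains the margin, then $\mathcal W$ contains the ball of radius $\gamma/2$ around $w^*/2$. Hence
$$V(D)\ge(\gamma/2)^d\,\mathrm{Vol}(\mathcal B),\tag{1}$$
and an $\alpha$-deep rule makes at most $(d/\alpha)\ln(2/\gamma)$ cuts.

### C. Gaussian Description

Let $G$ be a standard Gaussian vector conditioned on $\mathcal K(S)$. Its direction is distributed like that of a uniform point of $\mathcal C(S)$. Its norm is independent of its direction and is unaffected by the conditioning. Thus $\mathbb E\|G\|^2=d$, the volume fractions in Definition 1 are probabilities for $G$, and the Bayes point is a positive multiple of $\mathbb EG$.

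## III. Results

### A. Deep Queries Force $d\log d$ Cuts

**Theorem 1.** *Let $d$ exceed an absolute constant, and let Query be deterministic and $d^{-1/10}$-deep. There is a training set $D=\{x_1,\dots,x_N\}$ with $N=\lfloor d\ln d/100\rfloor$ and margin at least $d^{-2}$ such that, for $0\le t<N$, the query $w^t=\mathrm{Query}(x_1,\dots,x_t)$ satisfies*
$$\langle x_{t+1},w^t\rangle<0,\qquad\langle x_i,w^t\rangle>0\quad(i\ne t+1).\tag{2}$$
*Consequently, for every Pick, Algorithm 1 uses all $N$ examples as cuts.*

The proof is in the Appendix. The difficulty is that a new example must be correctly classified by all earlier queries, since Pick could otherwise use it too soon. For fewer than $d$ queries, linear algebra arranges this. To go further, we use the fact that deep queries stay near a slowly moving center. We find a direction in which the current cone is still wide but all past queries nearly vanish, and we cut almost along it.

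The theorem is asymptotic, and its constants are not optimized. For the center-of-gravity rule, it shows that the $O(d\log d)$ bound given by (1) at margin $d^{-2}$ cannot be improved by any selection strategy.

### B. Few Cuts Matter for the Volume

Theorems 2 and 3 use the potential
$$\Phi(S)\doteq\ln V(S)+|S|\ln(14/9).$$
If the Bayes point of $S$ misclassifies $x$, Grünbaum's inequality gives
$$\Phi(S\cup\{x\})-\Phi(S)\le\ln(1-1/e)+\ln(14/9)<-1/60.\tag{3}$$
Sets from which no deletion lowers $\Phi$ are small.

**Lemma 1.** *If $V(S\setminus\{x\})\ge\frac{14}9V(S)$ for every $x\in S$, then $|S|\le3d$.*

*Proof.* Normalize the examples, let $c=\mathbf{cg}(\mathcal C(S))$, and fix $x\in S$. Let $f(s)$ be the $(d-1)$-volume of the section of $\mathcal C(S\setminus\{x\})$ by $\{w:\langle x,w\rangle=s\}$, divided by $V(S)$. By the Brunn–Minkowski inequality, $f$ is log-concave. Moreover,
$$\int_0^\infty f=1,\qquad\int_{-\infty}^0f\ge\frac59,\qquad\int_0^\infty sf(s)\,ds=\langle x,c\rangle.$$

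Since $0$ is interior to the support of $f$, there is $b$ such that $f(s)\le f(0)e^{bs}$ for all $s$. If $b>0$, integrating over $s<0$ gives $5/9\le f(0)/b$. In all cases, therefore, $f(s)\le f(0)e^{\lambda f(0)s}$ for $s\ge0$, with $\lambda=9/5$.

Among probability densities on $[0,\infty)$ below this bound, the mean is smallest for the one that equals the bound on an initial interval. Hence
$$f(0)\langle x,c\rangle\ge\int_0^{\ln(1+\lambda)/\lambda}ue^{\lambda u}\,du=\frac{(1+\lambda)\ln(1+\lambda)-\lambda}{\lambda^2}>\frac13.$$

The pyramid with apex $c$ over the facet $\mathcal C(S)\cap x^\perp$ has volume $V(S)f(0)\langle x,c\rangle/d>V(S)/(3d)$. No example of $S$ is redundant, so these facets are distinct. The pyramids thus have disjoint interiors, and they all lie in $\mathcal C(S)$. ∎

### C. The Lower Bound Is Tight

**Theorem 2.** *There is a deterministic $1/3$-deep Query such that, on every training set with positive margin, some Pick makes Algorithm 1 stop after $O(d\log d)$ cuts. The implied constant is absolute.*

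*Proof.* We spread out the first $4d$ queries so that any $d$ of them have a large determinant. The choice is made by the method of pessimistic estimators [15]. For $t\ge4d$, we query $\mathbf{cg}(\mathcal C^t)$.

*Candidate points.* For $t<4d$, let $c=\mathbf{cg}(\mathcal C^t)$, $\lambda=1/(20d)$ and $E_t=(1-\lambda)c+\lambda\mathcal C^t$. Suppose a halfspace $H$ contains $(1-\lambda)c+\lambda z$ with $z\in\mathcal C^t$. If $H'$ is its translate with $c$ on the boundary, then
$$(1-\lambda)(\mathcal C^t\cap H')+\lambda z\subseteq\mathcal C^t\cap H.$$
Since $(1-\lambda)^d/e>1/3$, every point of $E_t$ is $1/3$-deep.

*Choice of the query.* For each $I\subseteq\{0,\dots,t-1\}$ with $|I|<d$, fix a linear form $\ell_{I,t}$ that vanishes at $w^s$ for $s\in I$ and satisfies $\max_{\mathcal C^t}|\ell_{I,t}|=1$. Define
$$\omega(I)=\prod_{s\in I}\frac{|\ell_{I\cap[0,s),\,s}(w^s)|^{-1/2}}{13d},\qquad\Psi_t=\sum_{I\subseteq\{0,\dots,t-1\},\ |I|\le d}\omega(I),$$
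so that $\Psi_0=1$.

As $0\in\mathcal C^t$, the range of $\ell=\ell_{I,t}$ on $\mathcal C^t$ has length at least $1$. For $z$ uniform in $\mathcal C^t$, the density of $\ell(z)$ is then at most $d$. To see this, join a section to a maximizer and a minimizer of $\ell$ and compare volumes. For $w$ uniform in $E_t$, the density of $\ell(w)$ is thus at most $A=20d^2$, whence
$$\mathbb E|\ell(w)|^{-1/2}\le2\sqrt{2A}\le13d.$$
Some $w^t\in E_t$ therefore gives $\Psi_{t+1}\le2\Psi_t$, and Query returns such a point. It is nonzero because $\omega(\{t\})$ is finite. In the end, $\Psi_{4d}\le2^{4d}$.

*Choice of the cuts.* Let $T$ minimize $\Phi$ over the subsets of $D$. By Lemma 1, $|T|\le3d$. Pick selects an example of $T$ whenever one is misclassified. Suppose the run makes at least $4d$ cuts. No example is used twice, so at least $d$ of the first $4d$ queries lie in $\mathcal C(T)$. Let $I$ index $d$ of them.

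Let $Q$ be the matrix with these queries as columns, and let $L$ have as rows the forms appearing in $\omega(I)$. The product $LQ$ is triangular, so
$$|\det L|\,|\det Q|=(13d)^{-2d}\omega(I)^{-2}\ge(13d)^{-2d}2^{-8d}.$$
On $\mathcal C^{4d}$ we have $\|Lw\|_\infty\le1$, so $\mathrm{Vol}(\mathcal C^{4d})\le2^d/|\det L|$. The body $\mathcal C(T)$ contains $0$ and the columns of $Q$, so $V(T)\ge|\det Q|/d!$. Thus
$$\mathrm{Vol}(\mathcal C^{4d})/V(T)\le2^{9d}(13d)^{2d}\,d!.$$
After $4d$ cuts, $\Phi$ therefore exceeds its minimum $\Phi(T)$ by at most $3d\ln d+14d$. By (3), at most $60(3d\ln d+14d)$ further cuts occur. ∎

Without a depth assumption, Theorem 1 fails. This follows from the standard basis argument of low-dimensional linear programming (see, e.g., [16]).

**Proposition 1.** *There is a deterministic Query, with no depth guarantee, for which a suitable Pick makes at most $2d$ cuts on every training set.*

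*Proof.* Fix a unit vector $v$. Query the projection of $v$ onto the current cone if it is nonzero, and that of $-v$ otherwise. They cannot both vanish, since the cone is not contained in $v^\perp$.

Let $u\in\{v,-v\}$. By the optimality conditions and Carathéodory's theorem, there is $T_u\subseteq D$ with $|T_u|\le d$ such that $u$ has the same projection $q$ onto $\mathcal K(T_u)$ and onto $\mathcal K(D)$. The projection of $u$ onto the current cone is at least as close to $u$ as $q$ is. If it lies in $\mathcal K(T_u)$, it must therefore equal $q\in\mathcal W$. Hence every unsuccessful query misclassifies an example of $T_v\cup T_{-v}$, which Pick selects. ∎

### D. Centers of Gravity with Discarded Cuts

A linear size is also compatible with deep queries, provided that the algorithm may forget examples.

> **Algorithm 2** (center of gravity with discarding). Start with $S=\emptyset$ and any nonzero $w\in\mathcal B$. While $w\notin\mathcal W$:
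> 1. Add to $S$ any example of $D$ misclassified by $w$.
> 2. While some $x\in S$ has $V(S\setminus\{x\})<\frac{14}9V(S)$, remove one such $x$.
> 3. Set $w\leftarrow\mathbf{cg}(\mathcal C(S))$.

**Theorem 3.** *On a training set with margin $\gamma>0$, and for every choice of cuts, Algorithm 2 stops after at most $60\,d\ln(2/\gamma)$ cuts. At each query, $|S|\le3d$.*

*Proof.* The first cut halves the volume, so it lowers $\Phi$ by more than $1/60$. Later cuts do so by (3), and deletions also lower $\Phi$. In particular, $S$ never becomes empty again. Since $\Phi$ starts at $\ln\mathrm{Vol}(\mathcal B)$ and is always at least $\ln V(D)$, the number of cuts is bounded by (1). Lemma 1 applies whenever step 2 ends. ∎

Starting from $w\notin\mathcal W$, we obtain a Helly-type statement: every nonempty training set contains at most $3d$ examples whose Bayes point lies in $\mathcal W$. The constant $3$ cannot be lowered below $2$.

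**Proposition 2.** *There is a training set of $2d-2$ examples such that no nonempty proper subset has its Bayes point in $\mathcal W$.*

*Proof.* Take the examples $\pm e_j+\eta\mathbf 1$ for $j<d$, where $e_j$ is the $j$-th basis vector, $\mathbf 1=(1,\dots,1)$ and $\eta>0$. The vector $e_d$ has positive margin. Every $w\in\mathcal W$ satisfies $|w_j|\le\eta\sqrt d$ for $j<d$.

Fix a nonempty proper subset $S$, and let $J$ be the set of indices that occur in $S$ with both signs. Divide the coordinates in $J$ by $\eta$. As $\eta\to0$, the rescaled bodies $\mathcal C(S)$ remain bounded, and their indicators converge almost everywhere to that of the convex body given by
$$\sum_{i\notin J}w_i^2\le1,\qquad|w_j|\le\sum_{i\notin J}w_i\quad(j\in J),$$
together with a sign constraint on each coordinate that occurs in $S$ once. Their centers of gravity therefore converge to the center of gravity $c$ of this body.

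If some index $j$ occurs once, then $c_j\ne0$. Otherwise $J$ is nonempty and omits some $j<d$. The coordinates of $c$ outside $J$ are then equal and have a positive sum, so again $c_j\ne0$. In both cases the Bayes point of $S$ violates $|w_j|\le\eta\sqrt d$ for small $\eta$. There are finitely many subsets, so one $\eta$ works for all. ∎

### E. Small Subsamples Can Miss the Bayes Point

Theorem 3 yields a consistent classifier, which need not be close to the Bayes point of $D$. This is unavoidable. The next example uses the familiar fact that few halfspaces approximate a ball poorly (compare [17]).

**Proposition 3.** *There is $c_0>0$ such that, for all large $d$, some training set $D$ has the following property. The Bayes point of every nonempty $S\subseteq D$ with $|S|\le e^{c_0d}$ makes an angle of at least $1/5$ with that of $D$.*

*Proof.* Write $\mathbb R^d=\mathbb R^k\oplus\mathbb R^{d-k}$ with $k=\lfloor d/2\rfloor$. In the second block, take a unit vector $v$ and a finite set $U$ of unit vectors of $v^\perp$ whose convex hull contains the ball of radius $1/2$ of $v^\perp$. Let
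$$D=\{e_1,\dots,e_k\}\cup\{v+u:u\in U\}.$$
The Gaussian mean of $\mathcal K(S)$ has the form $\mu_S=(\sqrt{2/\pi}\,\mathbf 1_J,\nu_S)$, where $J=\{j:e_j\in S\}$.

On $\mathcal K(D)$, the second block $z$ satisfies $\langle v,z\rangle\ge\|z\|/\sqrt5$. Its expected norm is at least $\sqrt{2(d-k)/\pi}$, so $\|\nu_D\|\ge\sqrt d/4$.

Let $p$ be the Gaussian measure of the cone that $S$ defines in the second block, and let $\tau=\sqrt{2\ln(2|S|)}$. For a standard Gaussian $z$, with probability at least $1/2$ all $u$ used in $S$ satisfy $\langle u,z\rangle\ge-\tau$. This event is independent of $\langle v,z\rangle$. Hence $p\ge\frac12\Pr[\langle v,z\rangle\ge\tau]$, and $\ln(1/p)=O(\ln(2|S|))$. Jensen's inequality, applied to $e^{\langle\nu_S,z\rangle}$ on the cone, gives $e^{\|\nu_S\|^2}\le e^{\|\nu_S\|^2/2}/p$. For small $c_0$ and large $d$, it follows that $\|\nu_S\|\le\sqrt d/100$.

Let $\lambda\mu_S$ be the projection of $\mu_D$ onto the line spanned by $\mu_S$, and recall that $\|\mu_D\|\le\sqrt d$. If $|J|\le k/2$, the coordinates of the first block outside $J$ give $\|\mu_D-\lambda\mu_S\|\ge\sqrt{k/\pi}\ge\sqrt d/3$. Otherwise $\|\mu_S\|\ge\sqrt d/3$, so $|\lambda|\le3$, and the second block gives $\|\mu_D-\lambda\mu_S\|\ge0.22\sqrt d$. In both cases the sine of the angle exceeds $1/5$. ∎

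## IV. Conclusion and Future Directions

When all cuts are kept, deterministic queries of constant depth have optimal worst-case compression size $\Theta(d\log d)$ under the best choice of cuts. For centers of gravity, a simple discarding step achieves what no selection strategy can: a size of at most $3d$, with $O(d\log(2/\gamma))$ iterations.

Several questions remain. Theorem 2 perturbs its first $4d$ queries, and we do not know whether exact centers of gravity admit a polynomial bound independent of the margin when all cuts are kept. We also do not know how far the depth $d^{-1/10}$ in Theorem 1 can be lowered, or whether a similar lower bound holds for randomized rules whose coins are independent of the data. Finally, the number of examples needed for a consistent Bayes point is only located between $2d-2$ and $3d$.

## Appendix

Part A collects facts about Gaussian cones, and Part B proves Theorem 1.

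### A. Preliminaries

We use the following standard facts.

- **(F1)** Linear images of log-concave random vectors are log-concave. A real log-concave variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$ and satisfies $\Pr[X\ge\mathbb EX]\ge1/e$ [18].
- **(F2)** A standard Gaussian conditioned on a convex set with nonempty interior has covariance $\Sigma\preceq I$ [19].
- **(F3)** If $u$ is uniform on the unit sphere of an $m$-dimensional subspace, then $\Pr[|\langle u,z\rangle|>\lambda\|z\|]\le2e^{-m\lambda^2/2}$ for every vector $z$ and every $\lambda>0$ [20].
- **(F4)** A nonnegative variable with density at most $A$ has mean at least $1/(2A)$, the extreme case being the uniform law on $[0,1/A]$.

Given cuts $x_1,\dots,x_t$, let $\mathcal K_t$ be their cone and $p_t>0$ its Gaussian measure. Let $G_t$ be a standard Gaussian conditioned on $\mathcal K_t$, with mean $\mu_t$ and covariance $\Sigma_t$. Write $\sigma_t(x)\doteq(x^\top\Sigma_tx)^{1/2}$. This is a norm, and $\sigma_t(x)\le\|x\|$ by (F2). By Section II-C, $\|\mu_t\|\le\sqrt d$.

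**Lemma 2.** *We have $\det\Sigma_t\ge p_t^2$.*

*Proof.* Since $\mathbb E\|G_t\|^2=d$, the differential entropy of $G_t$ is $\frac d2\ln(2\pi e)+\ln p_t$. It is at most the entropy of a Gaussian with the same covariance, which is $\frac d2\ln(2\pi e)+\frac12\ln\det\Sigma_t$. ∎

**Lemma 3.** *Let $t\ge1$ and let $w^t$ be $\alpha$-deep. After multiplication by a positive scalar, $w^t$ is the mean of a distribution with density at most $1/\alpha$ relative to the law of $G_t$. With this scaling,*
$$\|w^t-\mu_t\|\le\alpha^{-1/2},\qquad\langle x_i,w^t\rangle\ge\frac\alpha2\sigma_t(x_i)>0\quad(i\le t).\tag{4}$$

*Proof.* The set $Z$ of such means is convex, and it is compact by weak-* compactness of the set of densities. It does not contain $0$, since $\langle x_1,G_t\rangle>0$ almost surely.

If the ray through $w^t$ missed $Z$, separation would give $x$ with $\langle x,w^t\rangle\le0$ and $\langle x,z\rangle>0$ for all $z\in Z$. By depth, the event $\langle x,G_t\rangle\le0$ would have probability at least $\alpha$. The mean of $G_t$ given this event would then lie in $Z$, a contradiction.

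For a unit vector $u$, Jensen's inequality gives $\langle u,w^t-\mu_t\rangle^2\le\sigma_t(u)^2/\alpha\le1/\alpha$. The second inequality in (4) follows from (F1) and (F4). ∎

From now on, each $w^t$ with $t\ge1$ is scaled as in Lemma 3, and $\|w^0\|=1$. This changes neither the signs in (2) nor the later queries.

**Definition 2.** The cut $x_{t+1}$ is *mild* if $0.8\le\sigma_t(x_{t+1})\le1.2$ and $|\langle x_{t+1},\mu_t\rangle|\le0.08$.

**Lemma 4.** *If $x=x_{t+1}$ is mild and Query is $\alpha$-deep, then*
$$p_{t+1}\ge p_t/4,\qquad\|\mu_{t+1}-\mu_t\|\le2,$$
$$\sigma_{t+1}(x)\le2.5,\qquad|\langle x,\mu_{t+1}\rangle|\le2.5,\qquad\langle x,w^{t+1}\rangle\ge\alpha/10.$$

*Proof.* By (F1), $\Pr[\langle x,G_t\rangle\ge0]\ge1/e-0.1>1/4$. The law of $G_{t+1}$ thus has density at most $4$ relative to that of $G_t$. It follows that $\mathbb E\langle u,G_{t+1}-\mu_t\rangle^2\le4$ for every unit vector $u$, and that
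$$\mathbb E\langle x,G_{t+1}\rangle^2\le4(1.2^2+0.08^2)<2.5^2.$$
This proves the first four bounds. Under the distribution with mean $w^{t+1}$ given by Lemma 3, the variable $\langle x,\cdot\rangle$ is nonnegative and has density at most $4/(0.8\alpha)$. The last bound follows from (F4). ∎

### B. Proof of Theorem 1

All estimates below hold once $d$ exceeds an absolute constant. Set
$$\alpha=d^{-1/10},\qquad\beta=10^{-4}\alpha,\qquad n=\lfloor d/4\rfloor,\qquad r=\lceil\ln d\rceil.$$
For $t=0,\dots,N-1$, we construct a mild cut $x_{t+1}$ such that
$$\langle x_{t+1},w^t\rangle<0,\qquad\langle x_{t+1},w^s\rangle>0\quad(s<t).\tag{5}$$
Together with (4), this gives (2). As long as the cuts are mild and $t\le N$, Lemmas 2–4 give
$$\|w^t\|\le2\sqrt d,\qquad\det\Sigma_t\ge4^{-2N}\ge\alpha^{2n}.\tag{6}$$

**Step 1: the first $n$ cuts.** Let $t<n$, and suppose inductively that $w^0,\dots,w^t$ are linearly independent. Choose a unit vector $g_t$ orthogonal to these queries, to $x_1,\dots,x_t$ and to $g_0,\dots,g_{t-1}$. This imposes at most $3t+1<d$ conditions. Choose $v$ with $\langle v,w^t\rangle=-1$ and $\langle v,w^s\rangle=1$ for $s<t$, and put
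$$x_{t+1}=g_t+d^{-3}v/\|v\|.$$
Then (5) holds, and
$$|\langle x_{t+1},w^s\rangle|\le2d^{-5/2}\qquad(s\le t<n).\tag{7}$$

Since $g_t$ is orthogonal to all previous cuts, $\langle g_t,G_t\rangle$ is standard normal. Hence $x_{t+1}$ is mild. By Lemma 4, $\langle g_t,w^{t+1}\rangle\ge\alpha/10-2d^{-5/2}>0$, so $w^{t+1}$ is independent of the earlier queries.

**Step 2: a vector positive on all queries.** Define
$$a=d^{-2}w^0+\frac1n\sum_{i=1}^nx_i,\qquad h_s=\langle a,w^s\rangle.$$
The vectors $g_0,\dots,g_{n-1}$ are orthonormal, so $\|a\|\le3/\sqrt d$. We claim that, whenever $s\le N$ and $x_1,\dots,x_s$ are mild,
$$d^{-2}/2\le h_s\le6,\qquad\text{and}\qquad h_s\ge\alpha^2/3\ \text{ if }s\ge n.\tag{8}$$

The upper bound follows from (6). For $s=0$, the only negative term comes from $x_1$, so $h_0\ge d^{-2}-d^{-3}$. For $1\le s<n$, the only negative term of the sum comes from $x_{s+1}$. Lemma 4 and (7) then give
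$$h_s\ge\frac{\alpha/10-2d^{-5/2}}n-2d^{-3/2}\ge d^{-2}.$$

For $s\ge n$, complete $g_0,\dots,g_{n-1}$ to an orthonormal basis. Hadamard's inequality, (F2) and (6) give $\prod_{i<n}\sigma_s(g_i)\ge\alpha^n$. The average of these $n$ numbers is therefore at least $\alpha$. By (4),
$$h_s\ge\frac\alpha2(\alpha-d^{-3})-2d^{-3/2}\ge\frac{\alpha^2}3.$$

**Step 3: a direction in which past queries nearly vanish.** Let $n\le t<N$, and suppose $x_1,\dots,x_t$ are mild. We claim that there is a vector $g_t$ with
$$\sigma_t(g_t)=1,\quad\|g_t\|\le\frac1\alpha,\quad\langle g_t,\mu_t\rangle=0,\quad|\langle g_t,w^s\rangle|\le\frac{\beta h_s}4\ \ (s\le t).\tag{9}$$

By (F2) and (6), at most $n$ eigenvalues of $\Sigma_t$ are smaller than $\alpha^2$. Within the span of the other eigenvectors, let $F$ be the subspace orthogonal to $\mu_t$, to $w^0,\dots,w^{n-1}$, and to every $w^s$ with $s\le t$ a positive multiple of $r$. Then
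$$\dim F\ge d-2n-1-N/r\ge d/3.$$

For $n\le s\le t$, let $s'=r\lfloor s/r\rfloor\ge1$. By (4) and Lemma 4,
$$\|w^s-w^{s'}\|\le2\alpha^{-1/2}+2r\le3\alpha^{-1/2}.$$
Apply (F3) to these differences with $\lambda=\ln d/\sqrt d$. The total failure probability is at most $2Ne^{-(\ln d)^2/6}<1$. Since $F$ is orthogonal to each $w^{s'}$, some unit vector $u\in F$ satisfies
$$|\langle u,w^s\rangle|\le3\alpha^{-1/2}\ln d/\sqrt d\qquad(n\le s\le t).$$

Set $g_t=u/\sigma_t(u)$. As $\sigma_t(u)\ge\alpha$, the first three conditions in (9) hold. For $s<n$, we have $\langle g_t,w^s\rangle=0$. For $n\le s\le t$, (8) gives
$$|\langle g_t,w^s\rangle|\le3d^{-0.35}\ln d\le\frac{d^{-0.3}}{120000}\le\frac{\beta h_s}4.$$

**Step 4: the remaining cuts.** For $t\ge n$, we maintain the invariant
$$|\langle x_t,w^s\rangle|\le2\beta h_s\qquad(s<t).\tag{10}$$
It holds for $t=n$ by (7) and (8), because $2d^{-5/2}\le\beta d^{-2}$. Given $n\le t<N$, define
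$$x_{t+1}=g_t+\beta a-\theta x_t,\qquad\theta=\frac{2\beta h_t}{\langle x_t,w^t\rangle}.$$
Lemma 4 and (8) give $0<\theta\le120\beta/\alpha=0.012$.

For $s<t$, (9) and (10) give
$$|\langle x_{t+1},w^s\rangle-\beta h_s|\le(0.25+0.024)\,\beta h_s.$$
For $s=t$, the choice of $\theta$ gives
$$|\langle x_{t+1},w^t\rangle+\beta h_t|\le0.25\,\beta h_t.$$
These two estimates prove (5), and also (10) for $t+1$. The new cut is mild, since (9) and Lemma 4 give
$$|\sigma_t(x_{t+1})-1|\le\beta\|a\|+2.5\,\theta<0.04,\qquad|\langle x_{t+1},\mu_t\rangle|\le3\beta+2.5\,\theta<0.04.$$
The construction therefore continues up to $x_N$.

**Step 5: the margin.** By induction, $\|x_t\|\le2/\alpha$ for all $t$. Let $w=\sum_{s=0}^Nw^s$, so that $\|w\|\le2(N+1)\sqrt d$. In $\langle x_t,w\rangle$, only the term $s=t-1$ is negative, and it is at least $-12\beta$ by (7), (8) and (10). The term $s=t$ is at least $\alpha/10$. Hence $\langle x_t,w\rangle\ge\alpha/11$ for every $t$, and
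$$\gamma\ge\frac{\alpha^2}{44(N+1)\sqrt d}\ge d^{-2}.$$

Finally, (2) shows that the examples are distinct and that $x_{t+1}$ is the only choice available to Pick at step $t$. Algorithm 1 therefore uses all $N$ examples as cuts. ∎
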